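# Economical Expert-In-The-Loop Causal Discovery: The Optimal Trade-Off Between Questions and Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

A causal directed acyclic graph (DAG) can be recovered from conditional independence tests and an expert who orients true ancestral pairs correctly but answers arbitrarily otherwise. The existing algorithm for this setting can need quadratically many questions and exponentially many tests. We determine how much of each resource is required. Every DAG on $n$ variables can be recovered with at most $n\log_2 n$ questions and $3\binom n2$ tests, which is optimal up to an additive $O(n)$ and a factor of three, respectively. We then find the rate at which tests can replace questions. If the undirected cliques of the equivalence class have size at most $s$ and $T$ tests are allowed, the optimal number of questions is
$$\frac{n}{s+1}\log_2\frac{n^{s+3}}{T}\pm O(sn).$$
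For fixed $s$, this holds for all $T$ from $n^2\,\mathrm{polylog}\,n$ to $n^{s+3}$. Our algorithms are deterministic and tolerate cyclic answers. The lower bound applies even to randomized algorithms with a flawless expert.

## 1 INTRODUCTION

Causal models are built from data and from domain knowledge, and these have very different costs. A conditional independence (CI) test takes computer time, whereas a question takes an expert's attention. Ankan and Textor [2025] proposed an algorithm, ExpertInLoop, that alternates between the two. Their main result (Theorem 2) states that it returns the true DAG even if the expert invents relationships between variables of which neither causes the other. Three issues remain:

1. **Number of Questions:** Each edge enters the model through an answer of the expert, so dense graphs require up to $\binom n2$ questions.
2. **Number of Tests:** Invented relationships can form cycles. The algorithm breaks these by a search for separating sets, which can take exponential time.
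3. **Unknown Exchange Rate:** Without an expert, $n^{O(s)}$ tests recover the equivalence class, where $s$ is the size of its largest undirected clique [Franquesa Monés et al., 2026]. To our knowledge, no result determines how many questions a smaller test budget requires.

We resolve these issues under the assumptions of the original theorem:

1. In Section 3.1, we recover every DAG with at most $\log_2 n!+0.54n+1$ questions and $3\binom n2$ tests.
2. In Section 3.2, we give an algorithm that saves about $n/(s+1)$ questions each time the test budget doubles.
3. In Section 4, we prove that this rate is optimal, which yields our main result (Theorem 4).

## 2 BACKGROUND

Let $G=(V,E)$ be a DAG with $n\ge3$ vertices, and let $G[B]$ be the subgraph induced by $B$. Parents and proper ancestors are denoted by $\mathrm{Pa}$ and $\mathrm{An}$. A *source* has no parents, so a DAG's only source is an ancestor of all its other vertices. A set is *ancestral* if it contains the parents of its members. A *v-structure* is a triple $x\to w\leftarrow y$ with $x,y$ non-adjacent. Logarithms have base 2.

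An edge is *reversible* if some Markov equivalent DAG orients it the other way. An *undirected clique* is a clique whose edges are all reversible, and $s(G)\ge1$ is the largest size of such a clique.

### 2.1 ASSUMPTIONS

We assume the causal Markov condition, causal sufficiency and faithfulness. A *test* reveals whether a given set d-separates two given vertices in $G$. A *question* presents a pair $x,y$ to the expert, who answers $x\to y$, $y\to x$ or None.

The expert is *$G$-compatible*: the answer is $x\to y$ whenever $x\in\mathrm{An}(y)$. Answers on pairs without an ancestral relationship are arbitrary and may form cycles. This covers all oracles $\mathcal A_{G|H}$ of Ankan and Textor [2025]. The *strong* expert answers None on all such pairs. Answers are stored, so no pair is asked twice.

### 2.2 SEPARATION WITHIN BLOCKS

We use four standard facts about DAGs, in which $x,y\notin Z$.

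- **(F1)** $x$ and $y$ are d-connected given $Z$ iff they are joined by an *open walk*. This is a walk, possibly with repeated vertices, whose colliders are in $Z$ and whose other vertices are outside $Z$ [Koster, 2002].
- **(F2)** If $\mathrm{Pa}(y)\subseteq Z$ and $Z\cup\{x\}$ contains no descendant of $y$, then $Z$ separates $x$ and $y$ [Lauritzen et al., 1990].
- **(F3)** Non-adjacent $x,y$ are separated by $(\mathrm{An}(x)\cup\mathrm{An}(y))\setminus\{x,y\}$. A separator $Z$ remains one if we add a vertex $w\ne x,y$ that is an ancestor of some member of $Z\cup\{x,y\}$. Both statements follow from the moralization criterion [Lauritzen et al., 1990].
- **(F4)** DAGs are Markov equivalent iff they have the same skeleton and v-structures [Verma and Pearl, 1990]. In a DAG without v-structures, every edge is reversible [Andersson et al., 1997].

By (F2), a topological order determines $G$ after $\binom n2$ tests: for $x$ before $y$, we test $x$ and $y$ given the other predecessors of $y$. We call this *pruning*. It therefore suffices to find a topological order.

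**Definition 1.** A *block* is a pair $(U,B)$ of disjoint sets such that $U$ and $U\cup B$ are ancestral. We write $H=G[B]$. A set $D\subseteq B$ is *closed* if it contains all children in $H$ of its members. A *cut* is a closed set other than $\emptyset$ and $B$.

A cut $D$ divides a block into the blocks $(U,B\setminus D)$ and $(U\cup(B\setminus D),D)$. Concatenating their topological orders gives a topological order of $H$.

Within a block, all tests also condition on $U$. For $x\in U\cup B$, $y\in B$ and $Z\subseteq B\setminus\{x,y\}$, we write $x\perp y\mid Z$ if $(U\cup Z)\setminus\{x\}$ separates $x$ and $y$ in $G$.

**Proposition 1.** *Let $(U,B)$ be a block.*

*(a) We have $x\perp y\mid Z$ iff $Z$ separates $x$ and $y$ in $G[B\cup\{x\}]$.*

*(b) Let $C$ be ancestral in $H$. If $H[C]$ has no v-structure and all vertices of $C$ have the same parents in $U$, then every edge of $H[C]$ is reversible in $G$.*

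*Proof.* (a) A path from $x$ to $y$ that leaves $U\cup B$ has a collider outside this ancestral set and is blocked there. A path that meets $U\setminus\{x\}$ is blocked at its last vertex in $U$, which is a non-collider. All other paths lie in $G[B\cup\{x\}]$. Their colliders lie in $B$, and the descendants of such a collider within $U\cup B$ are its descendants in $H$.

(b) By (F4), we can replace $H[C]$ by an equivalent DAG in which a given edge is reversed. The resulting graph is acyclic because $U$ and $U\cup C$ are ancestral. Before and after the replacement, any v-structure with its collider in $C$ has both parents in $U$. Hence no v-structure changes. □

For $y\in B\setminus Z$, define
$$D_y(Z)=\{y\}\cup\{w\in B\setminus(Z\cup\{y\}) : w\not\perp y\mid Z\}.$$
This is the set reached from $y$ by open walks in $H$, and it can be computed with $|B|-1$ tests. An open walk can be extended to any child outside $Z$. Consequently,
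$$D_y(Z)\text{ is closed whenever }Z\text{ is ancestral in }H.\tag{1}$$

## 3 ECONOMICAL EXPERT-IN-THE-LOOP DISCOVERY

Sorting the variables by the expert's answers does not give a topological order, because one invented answer can place a variable after its descendants. Our algorithms use tests to turn such answers into cuts, and reuse most earlier answers after each cut.

### 3.1 LEARNING WITH QUADRATICALLY MANY TESTS

Fix a binary tree with leaf set $V$ in which every node $t$ divides its leaves $V_t$ as evenly as possible between its two children. Each set $B$ plays a knockout tournament on this tree.

The members of $B$ start at their leaves. A vertex that arrives alone at a node advances. When two vertices arrive, they play a *match*: we ask the expert, and the declared cause advances and *defeats* the other. If the answer is None, the left vertex advances. By compatibility, no vertex is defeated by one of its descendants.

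**Algorithm 1: Order$(U,B)$**

1. If $|B|=1$, return $B$.
2. Play the tournament on $B$, and test $x\perp y\mid\emptyset$ for every match $\{x,y\}$.
3. If some match $\{x,y\}$ is separated, set $D=D_x(\emptyset)$. Otherwise let $D$ be $B$ without the winner.
4. Return Order$(U,B\setminus D)$ followed by Order$(U\cup(B\setminus D),D)$.

The next proposition bounds the cost of replaying the tournament, whichever cuts occur.

**Proposition 2.** *In any recursion that divides blocks by cuts, the matches within a subtree with $m$ leaves require at most $m\lceil\log m\rceil-2^{\lceil\log m\rceil}+1$ questions in total. This is at most $m\log m$, and at most $m\log m-0.91m+1$.*

*Proof.* The match at a node $t$ depends only on $B\cap V_t$, and occurs only if $|B\cap V_t|\ge2$. Any two sets $B$ in the recursion are nested or disjoint, and the same holds for their intersections with $V_t$. Such a family of subsets of $V_t$ has at most $|V_t|-1$ members of size at least two.

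Summing $|V_t|-1$ over the subtree gives the mergesort recurrence $f(m)=f(\lceil m/2\rceil)+f(\lfloor m/2\rfloor)+m-1$ with $f(1)=0$. Its solution is the stated expression [Knuth, 1998, Section 5.3.1]. The estimates follow from $2^\theta-\theta>0.91$ for $\theta=\lceil\log m\rceil-\log m$. □

**Theorem 1.** *For every DAG $G$ and every $G$-compatible expert, Order$(\emptyset,V)$ followed by pruning returns $G$ in polynomial time. It uses at most $n\log n-0.91n+1$ questions and $3\binom n2$ tests.*

*In the worst case, every deterministic algorithm needs $\log n!$ questions regardless of its number of tests, and $\binom n2$ tests regardless of its number of questions.*

*Proof.* If a match $\{x,y\}$ is separated, then $D_x(\emptyset)$ contains $x$, omits $y$ and is closed by (1). Otherwise, let $r$ be a source of $H$. By (F2), every opponent of $r$ is a descendant of $r$, so $r$ wins the tournament. In both cases $D$ is a cut, and the output is a topological order.

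Proposition 2 bounds the questions. A call makes at most $2(|B|-1)\le2|D||B\setminus D|$ tests. The products $|D||B\setminus D|$ sum to $\binom n2$, since each pair is divided exactly once. Pruning adds $\binom n2$ tests.

For the lower bounds, consider the $n!$ complete DAGs. All tests report dependence and each question has two possible answers, so $\log n!$ questions are needed. If an algorithm never tests some pair, we can delete the edge between that pair. This changes none of the observed outcomes and keeps the expert compatible. □

### 3.2 REPLACING QUESTIONS BY TESTS

To ask fewer questions, we omit the final rounds of the tournament. Fix an integer $s\ge1$ and a power of two $b$ with $s\lceil\log n\rceil\le b\le n$. The $b$ subtrees at depth $\log b$ are called *groups*. Each has at most $\lceil n/b\rceil$ leaves.

A block is *large* if $|B|>b$ and *small* otherwise. Large blocks play only the matches within groups, and small blocks play no matches. In both cases at most $b$ vertices remain undefeated.

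**Definition 2.** The *front* $F(P)$ of a set $P\subseteq B$ consists of the undefeated vertices and the vertices defeated by a member of $P$. We call $P$ a *head* if $|P|\le s$ and $P\subseteq F(P)$. A *$P$-pair* is a match, or a pair in $U\cup B$ with an endpoint in $F(P)$.

The *table* of the block consists of all tests $x\perp y\mid Z$ such that, for some head $P$, we have $Z\subseteq P$ and $\{x,y\}$ is a $P$-pair disjoint from $Z$.

In a small block, every set of at most $s$ vertices is a head and has front $B$.

**Algorithm 2: Frugal$(U,B)$**

If $|B|=1$, return $B$. Otherwise play the matches, compute the table, and use the first rule that applies.

- **Rule 1.** *Some $u\in U$ occurs in the table both in a dependence and in an independence $u\perp y_0\mid Z_0$.*
  By exhaustive testing, find an inclusion-minimal $Z\subseteq Z_0$ such that $u\perp y\mid Z$ for some $y\in B\setminus Z$. If $Z=\emptyset$, set $D=\{w\in B:u\not\perp w\mid\emptyset\}$. Otherwise set $D=D_y(Z)$.

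- **Rule 2.** *The block is large, and for some head $P$, a subset of $P$ separates a $P$-pair contained in $B$.*
  Fix $P$, an inclusion-minimal such subset $Z$, and such a pair $\{x,y\}$ separated by $Z$. Put
  $$E_x=F(P)\cap\big(D_x(Z)\setminus D_y(Z)\big),$$
  define $E_y$ symmetrically, and name the pair so that $|E_x|\le|E_y|$. Ask about all pairs $(z,w)\in Z\times E_x$. If every answer is $z\to w$, set $D=D_x(Z)$. Otherwise set $D=D_y(Z)$.

- **Rule 3.** *The block is small, and there are $x,y,w\in B$ and $Z$ with $|Z|<s$ such that $x\perp y\mid Z$ but $x\not\perp y\mid Z\cup\{w\}$.*
  Fix $x,y,Z$, and let $D$ be the set of all such $w$.

- **Rule 4.** *The block is small, and the graph $L$ joining those pairs of $B$ that no table test separates has no clique of size $s+1$.*
  Ask the expert to orient the edges of $L$, and return a topological order of the result.

- **Rule 5.** *None of the above applies.* Return Order$(U,B)$.

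After Rules 1–3, return Frugal$(U,B\setminus D)$ followed by Frugal$(U\cup(B\setminus D),D)$.

A head need not consist of early vertices of $H$, so it is not obvious that these rules produce cuts. The next two propositions show how minimality ensures this.

**Proposition 3.** *Let $P$ be a head, and let $A\subseteq P$ be ancestral in $H$ with $A\ne B$. If $A$ separates no $P$-pair contained in $B$, then $H[B\setminus A]$ has only one source, and this source lies in $F(P)$.*

*Proof.* Let $r$ be a source of $H[B\setminus A]$. If $r$ was defeated by $w$, then $w$ is not a descendant of $r$. If also $w\notin A$, then $A$ separates this match by (F2), contrary to assumption. So $r$ is undefeated or was defeated by a member of $A$, and $r\in F(P)$. A second source would form a $P$-pair with $r$, and $A$ would separate this pair by (F2). □

**Proposition 4.** *Let $K$ be a DAG whose only source is $r$. Suppose that $Z$ separates $r$ from $y$, and that no proper subset of $Z$ separates $r$ from any vertex. Let $R$ be the set reached from $y$ by open walks given $Z$. Then $R$ is closed under taking children, and every vertex of $Z$ is an ancestor of every vertex of $R$.*

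*Proof.* To *trace back* from a vertex, we repeatedly move to a parent outside $Z$ for as long as one exists. This ends at a vertex $v$ with $\mathrm{Pa}_K(v)\subseteq Z$. If $v\neq r$, then $\mathrm{Pa}_K(v)$ separates $r$ from $v$ by (F2), and so $\mathrm{Pa}_K(v)=Z$.

When we trace back from some $z\in Z$, the outcome $\mathrm{Pa}_K(v)=Z$ would create a cycle. Hence each $z\in Z$ is reached from $r$ by a directed path that meets $Z$ only in $z$.

Suppose that $w\in R$ has a child $z\in Z$. An open walk from $y$ to $w$, continued by $w\to z\leftarrow\cdots\leftarrow r$, is then open, which is a contradiction. So all children of $w$ lie outside $Z$ and belong to $R$.

It follows that an open walk from $y$ to $w\in R$ never visits $Z$, because its first visit would be entered from a parent in $R$. The walk therefore has no collider. It contains a vertex $w_0$ with directed paths, possibly of length zero, to both $y$ and $w$ that avoid $Z$. Tracing back from $w_0$ cannot end at $r$, since $Z$ separates $r$ from $y$. It thus ends at a vertex whose parent set is $Z$, and all of $Z$ are ancestors of $w$. □

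**Proposition 5.** *Each of Rules 1–3 produces a cut.*

*Proof. Rule 1.* The vertex $u$ is a source of $K=G[B\cup\{u\}]$. It has a child in $B$, since it occurs in a dependence. If $Z=\emptyset$, then $D$ is the set of descendants of $u$ in $K$, which is closed, non-empty and omits $y$.

If $Z\neq\emptyset$, minimality implies that all of $B$ descends from $u$ in $K$. Proposition 4 then applies with $r=u$. Open walks from $y$ avoid $u$, so $R=D_y(Z)$. This set is closed, contains $y$ and omits $Z$.

*Rule 2.* Write $D_x,D_y$ for $D_x(Z),D_y(Z)$. Each contains exactly one of $x,y$, so we need only show that the chosen set is closed. If $Z$ is ancestral in $H$, both are closed by (1).

Otherwise, let $A\subsetneq Z$ be the largest subset of $Z$ that is ancestral in $H$. By minimality of $Z$ and Proposition 3, the graph $K=H[B\setminus A]$ has only one source $r$, and $r\in F(P)$. Maximality of $A$ gives $r\notin Z$.

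For $a\in A$, we can also apply Proposition 3 to $\mathrm{An}_H(a)\subsetneq Z$. This shows that $a$ is the only source left after removing its ancestors. Hence every $a\in A$ is an ancestor of all of $B\setminus Z$.

By Proposition 1(a) for the block $(U\cup A,B\setminus A)$, a set $Z'$ separates two vertices in $K$ iff $A\cup Z'$ separates them in $H$. Every pair containing $r$ is a $P$-pair. Therefore no proper subset of $Z\setminus A$ separates $r$ from any vertex in $K$.

Moreover, $r\notin D_x\cap D_y$. Otherwise, open walks in $K$ from $x$ and $y$ to the source $r$ would join to an open walk between $x$ and $y$. Two cases remain.

- If $r\notin D_x$, Proposition 4 applies to $K$, $Z\setminus A$ and $x$. It shows that $D_x$ is closed and that all of $Z\setminus A$ are ancestors of all of $D_x$. The same is true of $A$. Every answer is therefore $z\to w$, and the rule chooses $D_x$.
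- If $r\in D_x$, then $r\in E_x$. Since $r$ is an ancestor of each vertex in the non-empty set $Z\setminus A$, some answer is $r\to z$, and the rule chooses $D_y$. This set is closed by Proposition 4, because $r\notin D_y$.

*Rule 3.* Let $w\in D$ have a child $w'$. By (F3), $w$ is not an ancestor of any member of $Z\cup\{x,y\}$. Hence $w'$ lies outside the smallest ancestral set containing $Z\cup\{x,y,w\}$. A d-connecting path between $x$ and $y$ given $Z\cup\{w\}$ lies within that set and so avoids $w'$. It remains d-connecting when $w$ is replaced by its child $w'$ in the conditioning set. Thus $w'\in D$. Finally, $D$ is non-empty and omits $x$. □

We next show that Rule 5 is needed only when there is a large undirected clique.

**Proposition 6.** *When Rule 4 is used, $L$ is the skeleton of $H$ and has at most $(s-1)|B|$ edges. When Rule 5 is used, $s(G)>s$.*

*Proof.* Suppose that Rules 1–3 do not apply. Then, for each $u\in U$, all table tests involving $u$ have the same outcome.

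First let the block be large, so that $|B|\ge s+1$. No table test separates two vertices of $B$. Start with $P_0=\emptyset$. For $j=1,\dots,s+1$, Proposition 3 gives a source $p_j\in F(P_{j-1})$ of $H[B\setminus P_{j-1}]$. The set $P_j=P_{j-1}\cup\{p_j\}$ is ancestral in $H$, and it is a head if $j\le s$.

For $i<j$, the table shows that $p_i\not\perp p_j\mid P_{j-1}\setminus\{p_i\}$, so $p_i\to p_j$ by (F2). For $u\in U$, the table contains the test $u\perp p_j\mid P_{j-1}$, which reports dependence iff $u\to p_j$. Thus $P_{s+1}$ is a clique whose vertices have the same parents in $U$. By Proposition 1(b), $s(G)>s$.

Now let the block be small. If every vertex has fewer than $s$ parents in $H$, the table separates every non-adjacent pair by (F2). Then $L$ is the skeleton of $H$, has at most $(s-1)|B|$ edges, and has no clique of size $s+1$. Rule 4 is used.

Otherwise, fix a topological order of $H$. Let $y$ be its first vertex with at least $s$ parents in $H$, and let $C$ be the initial segment ending at $y$. There is no v-structure $x\to w\leftarrow x'$ in $H[C]$. Indeed, if $x'$ is the later parent, Rule 3 would apply with $Z=\mathrm{Pa}_H(x')$. So $\mathrm{Pa}_H(y)$ is a clique. Its last vertex has fewer than $s$ parents, which gives $|\mathrm{Pa}_H(y)|=s$.

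For every $v\in C$ and $u\in U$, the table therefore contains the test $u\perp v\mid\mathrm{Pa}_H(v)$, which reports dependence iff $u\to v$. Hence all vertices of $C$ have the same parents in $U$. By Proposition 1(b), $\mathrm{Pa}_H(y)\cup\{y\}$ is an undirected clique of size $s+1$. It is also a clique of $L$, so Rule 4 is not used. □

Together, these propositions give the following guarantee. Its correctness statement does not depend on choosing $s$ correctly.

**Theorem 2.** *For every DAG $G$ and every $G$-compatible expert, Frugal$(\emptyset,V)$ followed by pruning returns $G$ using at most $2n^2(4b)^{s+1}$ tests. If $s(G)\le s$, it asks at most*
$$n\log\lceil n/b\rceil+5sn$$
*questions. Otherwise it asks at most $n\log n+5sn$ questions.*

*Proof.* Correctness follows from Propositions 5 and 6 and the proof of Theorem 1.

*Tests.* A vertex defeats at most $\lceil\log n\rceil$ others, so the front of a head has at most $b+s\lceil\log n\rceil\le2b$ vertices. The defeats form a forest. Every head can therefore be built from $\emptyset$ by repeatedly adding a vertex of the current front, and there are at most $2(2b)^s$ heads. Each head $P$ has at most $2^s$ subsets and $3bn$ $P$-pairs. A table thus contains at most $6\cdot4^snb^{s+1}$ tests.

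Rules 1–4 add at most $(2^s+2)n$ tests per call, and fewer than $n$ calls have $|B|\ge2$. All uses of Rule 5 and the pruning together add at most $3\binom n2$ tests. The total is at most $8\cdot4^sn^2b^{s+1}=2n^2(4b)^{s+1}$.

*Questions.* By Proposition 2, all matches cost at most $n\log n$ questions. If $s(G)\le s$, Rule 5 is never used. Then only matches within groups are played, at a cost of at most $n\log\lceil n/b\rceil$. Rule 4 is used on disjoint sets and costs at most $(s-1)n$.

In Rule 2, one of $E_x,E_y$ lies in $D$ and the other in $B\setminus D$. As $|E_x|\le|E_y|\le2b$, one use costs at most
$$2s\min\{b,\,|D|,\,|B\setminus D|\}.$$
The small blocks cut directly from large blocks are pairwise disjoint, so the cuts with a small side contribute at most $2sn$. At most $n/b$ cuts have two large sides, and these also contribute at most $2sn$. □

### 3.3 COMPARISON TO EXISTING METHODS

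The closest methods that use only data are those of Shiragur et al. [2024] and Franquesa Monés et al. [2026]. The former learn part of the causal structure with polynomially many tests. The latter learn the equivalence class with $n^{O(s)}$ tests and prove that $2^{\Omega(s)}$ tests are necessary. We owe to these papers the strategy of growing ancestral sets and the kinds of test used in Rules 1 and 3. The closure property behind Rule 3 is also theirs. The new ingredients here are the restriction to heads, the use of the expert in Rule 2, and the accounting of questions.

Vashishtha et al. [2023] advocate eliciting a causal order from imperfect experts. Bonilla et al. [2026] select questions by expected information gain. Jiralerspong et al. [2024] and Uehara [2026] need only linearly many interactions, but their experts must list all children of a variable. Our expert only compares pairs and need not recognize direct effects.

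Replaying a tournament after removing its winner is classical tree selection [Knuth, 1998], and Proposition 2 extends its cost bound to arbitrary cuts. Learning a whole partial order of width $w$ takes $\Theta(n(w+\log n))$ questions even when incomparable pairs are reported correctly [Daskalakis et al., 2011]. By using tests, Theorem 1 avoids both the dependence on $w$ and that requirement.

## 4 OPTIMALITY OF THE TRADE-OFF

Consider algorithms, possibly randomized, that make at most $T$ tests and ask at most $Q$ questions. Let $Q^*(n,s,T)$ be the least $Q$ for which such an algorithm returns $G$ with probability at least $1/2$, for every $G$ with $s(G)\le s$ and every $G$-compatible expert. Define
$$\Phi=n\log n-\frac{n}{s+1}\log\frac{T}{n^2}=\frac{n}{s+1}\log\frac{n^{s+3}}{T}.$$

A complete DAG with one edge removed has only one independence, as noted for example by Harviainen et al. [2026]. We construct DAGs with about $n/(s+1)$ such independences. Since almost all tests then report dependence, the tests convey little information.

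**Theorem 3.** *For all $s\ge1$ and $T\ge n^2$, we have $Q^*(n,s,T)\ge\Phi-6n$. This holds even if the expert is strong.*

*Proof.* Put $m=\lfloor(n-2)/(s+1)\rfloor$ and $t_i=2+i(s+1)$ for $0\le i\le m$. Fix two vertices $v_1,v_2$. An *instance* consists of an ordering $v_3,\dots,v_n$ of the other vertices and of indices $a_i\in\{1,\dots,t_{i-1}\}$ for $1\le i\le m$. Set $a_0=1$.

The DAG of the instance has all edges $v_j\to v_k$ with $j<k$, except for the edges $v_{a_i}\to v_{t_i}$ with $0\le i\le m$. It contains the path $v_2\to v_3\to\cdots\to v_n$ and the edge $v_1\to v_3$. Hence different instances give different DAGs, and all pairs except $\{v_1,v_2\}$ are ancestrally related. Since $t_{i-1}\ge i$, there are at least $(n-2)!\,m!$ instances.

*Each missing edge has exactly one separator.* Let $u=v_{a_i}$, $y=v_{t_i}$ and $W_i=\{v_1,\dots,v_{t_i}\}$, and suppose that $Z$ separates $u$ and $y$. If $y$ has a successor in the ordering, that successor is a common child of $u$ and $y$ and an ancestor of all later vertices. So $Z\subseteq W_i$.

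For $i\ge1$, let $p=v_{t_i-1}$. The path $u\to p\to y$ forces $p\in Z$. For every $v\in W_i\setminus\{u,p,y\}$, the path $u\to p\leftarrow v\to y$ then forces $v\in Z$. Thus $Z=W_i\setminus\{u,y\}$, which also holds for $i=0$.

*Every instance has $s(G)\le s$.* By (F3) and the uniqueness of the separators, each $W_i$ is ancestral in every equivalent DAG. An undirected clique therefore lies in $W_0$, in $V\setminus W_m$, or in some $W_i\setminus W_{i-1}$. The first set has no edge, and the second has at most $s$ vertices.

The set $W_i\setminus W_{i-1}$ has $s+1$ vertices. Every equivalent DAG contains $u\to p$, because $u\in W_{i-1}$. It must then contain $p\to y$ to avoid a new v-structure. So this set is not an undirected clique.

*Counting runs.* By averaging, we can fix the random choices so that the algorithm succeeds on at least half of the instances. We may assume that it repeats no test, and that it neither tests nor asks about $\{v_1,v_2\}$, for which all outcomes are known.

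Every question now has two possible answers, and at most $m$ tests report independence. A run is determined by the answers and the positions of these tests. Therefore
$$2^Q\left(\frac{eT}{m}\right)^m\ \ge\ 2^Q\sum_{j\le m}\binom Tj\ \ge\ \frac12(n-2)!\left(\frac me\right)^m,$$
where the $m$-th powers are read as 1 if $m=0$. Taking logarithms gives
$$Q\ge\log(n-2)!-1-m\log\frac{T}{n^2}-2m\log\frac{en}{m}.$$
We have $m\le n/(s+1)$, $m\log(en/m)\le n\log e$, and $\log(n-2)!\ge n\log(n/e)-2\log n$. Hence $Q\ge\Phi-3n\log e-2\log n-1\ge\Phi-6n$. □

The bound changes little if only the equivalence class is required. The class determines the skeleton and the sets $W_i$, so it contains at most $(s+1)^n$ instances. The same count then gives $Q\ge\Phi-6n-n\log(s+1)$.

Combining Theorems 2 and 3 gives our main result.

**Theorem 4.** *If $2n^2(8s\lceil\log n\rceil)^{s+1}\le T\le n^{s+3}$, then*
$$-6n\ \le\ Q^*(n,s,T)-\frac{n}{s+1}\log\frac{n^{s+3}}{T}\ \le\ 5(s+1)n.$$
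*In particular, for fixed $s$ and fixed $c$ with $2<c\le s+3$,*
$$Q^*(n,s,n^c)=\frac{s+3-c}{s+1}\,n\log n+O(n).$$

*Proof.* The lower bound is Theorem 3. For the upper bound, let $b$ be the largest power of two not exceeding $\beta=\frac14\big(T/(2n^2)\big)^{1/(s+1)}$. Then $s\lceil\log n\rceil\le\beta/2<b\le n$ and $2n^2(4b)^{s+1}\le T$. Moreover, $\log\lceil n/b\rceil\le\log(4n/\beta)\le\Phi/n+5$. The claim follows from Theorem 2. □

For example, if $s=1$, the tests alone determine $G$. Nevertheless, up to $O(n)$, the optimal number of questions is $n\log n$ with $\frac32n^2$ tests (Theorems 1 and 3) and $\frac12n\log n$ with $n^3$ tests.

## 5 CONCLUSIONS

The guarantee of Ankan and Textor [2025] can be obtained with quadratically many tests and no more questions than mergesort needs comparisons. In the worst case, an expert who invents relationships and contradicts earlier answers costs only $O(n)$ more questions than a flawless one. Within the range of Theorem 4, each doubling of the test budget saves $n/(s+1)$ questions, up to a total error of $O(sn)$.

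Our results have limitations. They concern the oracle setting, and we have not evaluated the algorithms on finite samples, where their large conditioning sets would reduce power. For fixed $s$ and budgets between $\frac32n^2$ and the start of the range of Theorem 4, Theorems 1 and 3 determine the optimum only up to $O(n\log\log n)$. We also do not know whether the error term $O(sn)$ can be reduced to $O(n\log(s+1))$.

It remains to determine the number of questions needed when the expert is reliable only on direct effects, when true relationships may be reversed, or when latent confounders are present.
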